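# Identity Testing for Stochastic Languages over One Letter

Claude

*Autonomous unpublished manuscript*

## Abstract

The identity tester of Agarwal, Singh and Thakkar truncates a rational stochastic language at a length $\theta$ and treats the unknown distribution as arbitrary. We ask what can be gained when the unknown distribution, like the reference, is generated by an $n$-state automaton with non-negative weights.

We answer this for a one-letter alphabet, where a sample is the running time of a hidden Markov chain. Up to factors polylogarithmic in $n/\varepsilon$, the sample complexity is

$$\frac{1}{\varepsilon^2}\,\min\Big\{\sqrt\theta,\;\; n^{2/3}(\log\theta)^{1/6},\;\; n^{3/4}\Big\}.$$

Truncation is therefore optimal until $\theta\approx n^{4/3}$, and sublinearly many samples suffice however slowly the language decays. The upper bound rests on a quantitative form of the periodicity theorem for Markov chains: a state that resonates at many frequencies can do so only very near rationals of small denominator.

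## 1 Introduction

Testing whether an unknown distribution on $N$ points equals a known one takes $\Theta(\sqrt N/\varepsilon^2)$ samples [14, 18]. Agarwal, Singh and Thakkar [1] carry this problem over to distributions on strings. They discard strings longer than a threshold $\theta$, beyond which the reference has mass at most $\varepsilon/3$, and call a finite-domain tester. They suggest that the unknown distribution is itself rational, but their bound makes no use of its size.

Truncation can be expensive even for the simplest objects of [1], the geometric distributions over a single letter. These have one state, while their truncation length is unbounded. Can the number of states replace the truncation length, and at what price? An $n$-state language over one letter has a generating function with $O(n)$ parameters, so one might guess $\sqrt n$ samples, as for histograms, or about $n$ samples, as learning would require. Both guesses are wrong. In particular:

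1. We determine the sample complexity in all three parameters $n,\theta,\varepsilon$, up to polylogarithmic factors in $n/\varepsilon$ (Theorem 10). With no bound on $\theta$, it is $\widetilde\Theta(n^{3/4}/\varepsilon^2)$. For $n^{4/3}\le\theta\le\mathrm{poly}(n)$, it is $\widetilde\Theta(n^{2/3}/\varepsilon^2)$.
2. We prove a trade-off between the number of frequencies at which a state resonates and their distance from rationals (Theorem 6).
3. We deduce that on each length scale, the frequencies of an $n$-state language lie in a fixed set together with a few small sets that have short descriptions (Theorem 8).
4. We show that convex combinations of geometric distributions are already worst-case references (Proposition 15).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 studies resonances, and Section 5 turns them into approximations. Section 6 gives the tester and the lower bound, and Section 7 lists open questions. The proofs of four statistical lemmas are in the appendix.

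## 2 Related Work

### 2.1 Stochastic Languages

The framework of [1] is developed further in [2, 3]. The testers in [1, 3] are designed for tolerant testing against arbitrary alternatives, and their cost is polynomial in the size of the truncated support. We study the non-tolerant problem with a promise on the alternative. There, truncation gives $O(\sqrt\theta/\varepsilon^2)$ for one letter.

One-letter rational stochastic languages with non-negative weights are the discrete phase-type distributions [12]. Norris, Peres and Zhai [13] bound their point probabilities in terms of the number of states. Karpelevich [10], completing work of Dmitriev and Dynkin, determined where a single eigenvalue of a stochastic matrix can lie. His region meets the unit circle only at roots of unity. Theorem 6 is in this spirit, but constrains many frequencies jointly.

We use several classical devices: Kolmogorov's weak-type argument, Ruzsa's covering argument, dissociated sets as in Chang's lemma [4], and the length bound for rational curves in Spijker's lemma [15]. The principle that slowly growing sumsets have low rank appears in general form in Tao and Vu [16].

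### 2.2 Distribution Property Testing

The closest general result is due to Diakonikolas, Kane and Nikishkin [8]. If two members of a class have essentially at most $k$ crossings, then $O(\sqrt k/\varepsilon^2)$ samples suffice. This does not help here, because two-state languages can already have order $\theta$ essential crossings for constant $\varepsilon$. Work on testing Markov chains, such as [5], assumes that the states are observed. Testing by learning needs $\Omega(n/\varepsilon^2)$ samples, because our class contains every distribution on $n-1$ consecutive lengths starting at one. We know of no earlier upper bound that is sublinear in $n$ for all $\theta$, and no earlier lower bound beyond $\Omega(\sqrt n/\varepsilon^2)$.

Our tester borrows Lewis's change of density [11] and the idea of flattening with preliminary samples [7]. It also needs an analogue for subspaces of the high-confidence rate of [6]. The lower bound uses Ingster's second moment method [9].

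## 3 Preliminaries and Notation

Let $\Sigma=\{a\}$, and identify $a^t$ with the integer $t\ge1$.

**Definition 1.** $\mathcal U_n$ is the set of probability distributions of the form $P(t)=\lambda^\top B^t\mu$ for $t\geq 1$, where $\lambda,\mu\in\mathbb R_{\ge0}^n$ and $B\in\mathbb R_{\ge0}^{n\times n}$.

**Example 2.** The geometric distribution $P_a^\alpha(t)=\alpha(1-\alpha)^{t-1}$ lies in $\mathcal U_1$. Over any alphabet, the length of a string drawn from an $n$-state language with non-negative weights has a law in $\mathcal U_n$: add the transition matrices.

Fix $n\ge3$ and $0<\varepsilon\le1/200$, and put $\ell=\lceil C_0\log(n/\varepsilon)\rceil$. All constants are absolute, and the large constant $C_0$ is chosen last. We write $A\lesssim B$ for $A\le\ell^{O(1)}B$. For $T=1,2,4,\dots$, the *block* $X_T$ is $\{T,\dots,2T-1\}$.

On $\mathbb T=\mathbb R/2\pi\mathbb Z$, we write $|\cdot|$ for Lebesgue measure, $\|\omega\|$ for the distance to $0$, and $I_\sigma$ for the image of $[-\sigma,\sigma]$. The $k$-fold sumset of $S$ is $kS$, and its cardinality is $\#S$.

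We use the *dyadic pigeonhole principle*: if at most $b$ non-negative numbers have sum at least $z$, then for some power of two $d\le b$, at least $d$ of them are at least $z/(d\log_2 2b)$. To see this, sort the numbers and group them in runs of lengths $1,2,4,\dots$.

**Lemma 3.** Every $P\in\mathcal U_n$ is the law of the absorption time of a Markov chain with at most $n$ transient states. It puts mass at least $1-\varepsilon/3$ on $O(n\ell)$ blocks.

*Proof.* Remove the states that lie on no path of positive weight. Then $v=\sum_{t\ge0}B^t\mu$ is finite and positive. Use initial probabilities $(\lambda^\top B)_xv_x$, transition probabilities $B_{xx'}v_{x'}/v_x$, and exit probabilities $\mu_x/v_x$.

Let $N_x$ count the visits to $x$, so that the absorption time is $\sum_xN_x$. Given $N_x\ge1$, it is geometric, with some mean $g_x$. Hence

$$\Pr[1\le N_x\le z]\le z/g_x,\qquad \Pr[N_x\ge z]\le g_x/z.\tag{1}$$

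Except with probability $2ne^{-\ell}$, the absorption time therefore lies in $[e^{-\ell}g_x,\,ne^{\ell}g_x]$ for the most visited state $x$. Each such interval meets $O(\ell)$ blocks. ∎

Fix one such chain for each $P$. Call a state $x$ *active at $T$* if $e^{-\ell}T\le g_x\le e^\ell T$, and let $n_T$ be the number of active states. Then

$$\sum_Tn_T\le4n\ell.\tag{2}$$

## 4 Resonances of Finite State Models

Throughout this section, $0<s\le1$ and $f(z)=\sum_{t\ge1}f_tz^t$, with $f_t\ge0$ and $f(1)\le1$. In the application, $f$ is the generating function of the first return to a state.

**Definition 4 (Resonance Set).** Put $\psi(\omega)=1-f(e^{-s+i\omega})$. For $u>0$, let
$$\Gamma(u)=\{\omega\in\mathbb T:|\psi(\omega)|\le u\}.$$

These sets are closed and symmetric. We also write $\varphi(\sigma)=1-f(e^{-\sigma})$. This function is concave and non-decreasing on $[0,\infty)$, and $\varphi(\sigma)\ge1-e^{-\sigma}$.

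### 4.1 Growth of Resonance Sets

**Lemma 5.**

- (a) $\Gamma(j^2u)+\Gamma(k^2u)\subseteq\Gamma((j+k)^2u)$ for $j,k>0$.
- (b) $|\Gamma(u)|\le4\pi u$.
- (c) $I_\sigma\subseteq\Gamma(4\varphi(\sigma))$ for $\sigma\ge s$. If $\Gamma(u)\ne\emptyset$, then $s/2\le\varphi(s)\le u$, so $0\in\Gamma(u)$ and $I_s\subseteq\Gamma(4u)$.
- (d) $|\Gamma(u)+I_\sigma|\ge c\,|\Gamma(u)|\,\varphi(\sigma)/u$ for $0<\sigma\le1$, where $c>0$ is a constant.

*Proof.* (a) This is the usual subadditivity of $\sqrt{|\psi|}$ for negative definite functions. We have
$$\psi(\omega)+\psi(\omega')-\psi(\omega+\omega')=\varphi(s)+\sum_tf_te^{-st}(1-e^{i\omega t})(1-e^{i\omega't}).$$
By Cauchy–Schwarz, the right side has modulus at most $2\sqrt{\Re\psi(\omega)\,\Re\psi(\omega')}$.

(c) For $|\omega|\le\sigma$, we have $|1-e^{(-s+i\omega)t}|\le2\min(1,\sigma t)\le4(1-e^{-\sigma t})$. Sum against $f_t$ and add $1-f(1)$. The second claim follows from $\Re\psi\ge\psi(0)=\varphi(s)$.

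(b), (d) The function $G(z)=1/(1-f(e^{-s}z))$ is analytic on the closed unit disc and has positive real part. Thus $\Re\big(uG/(1+uG)\big)$ is positive and harmonic, and it is at least $1/2$ wherever $|uG|\ge1$. The harmonic measure of $\Gamma(u)$ seen from $z$ is therefore at most $2u|G(z)|$. Taking $z=0$ gives (b).

Now take $z=e^{-\sigma+i\omega}$. Then $|G(z)|\le1/\varphi(\sigma)$, and the Poisson kernel is $\Omega(1/\sigma)$ on $\omega+I_\sigma$. So
$$|\Gamma(u)\cap(\omega+I_\sigma)|=O(\sigma u/\varphi(\sigma)).$$
Integrate over $\omega\in\Gamma(u)+I_\sigma$. The left side integrates to $2\sigma|\Gamma(u)|$, which gives (d). ∎

### 4.2 Large Resonance Sets Are Nearly Rational

The closer a resonance set comes to the size allowed by Lemma 5(b), the more rigid it is.

**Theorem 6.** Suppose $|\Gamma(u)|\ge u/\rho$, where $\rho\ge1$. For every $\omega\in\Gamma(u)$ there is an integer $q$ with
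$$1\le q=O(u/s),\qquad\|q\omega\|=O\big(\rho u\,(1+\rho/q)\big).$$

*Proof.* Write $\Gamma=\Gamma(u)$ and $\Gamma_j=\Gamma(j^2u)$, and let $k=\lceil500\pi\rho/c\rceil$. If $k^2u>1/2$, then $q=1$ works. Otherwise choose $\sigma\in[s,1]$ with $\varphi(\sigma)=k^2u$. Concavity and $\varphi(s)\le u$ give $\sigma\ge k^2s$, and Lemma 5(c) gives $I_\sigma\subseteq\Gamma_{2k}$.

Let $R\in[\sigma,\pi]$ be maximal with $I_R\subseteq\Gamma_{7k}$. We claim that

$$2k\Gamma\subseteq k\Gamma+I_R.\tag{3}$$

By Lemma 5(d), the symmetric set $B=\Gamma+I_\sigma$ has measure at least $ck^2u/\rho$. Its translates by points of $2k\Gamma$ lie in $\Gamma_{5k}$, which has measure at most $100\pi k^2u$. A maximal disjoint family of these translates thus has at most $k/5$ members. By maximality, $2k\Gamma$ splits into at most $k/5$ classes, within each of which all differences lie in $4B=4\Gamma+I_{4\sigma}$.

Write $x\in2k\Gamma$ as a sum of $2k$ elements of $\Gamma$. Its partial sums $0=x_0,\dots,x_{2k}=x$ all lie in $2k\Gamma$. Starting at index $0$, repeatedly jump to the last index in the current class and then, unless finished, advance one step. No class is used twice, so there are at most $k/5$ jumps and $k/5$ steps.

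Each point visited therefore equals an element of $k\Gamma$ plus a real error $\xi$. The error starts at $0$ and changes by at most $4\sigma$ per jump. Modulo $2\pi$, every such error lies in $2k\Gamma-k\Gamma\subseteq\Gamma_{3k}$. So the whole segment from $0$ to the final error lies in $\Gamma_{3k}+I_{2\sigma}\subseteq\Gamma_{7k}$. By symmetry and the choice of $R$, the final error lies in $I_R$. This proves (3).

Iterating (3) gives $(j+1)k\Gamma\subseteq k\Gamma+I_{jR}$. For each integer $j\ge0$ we can thus write $j\omega=y_j+\xi_j$, with $y_j\in k\Gamma$ and $|\xi_j|\le jR/k$. Put $N=\lfloor128\pi k^2u/R\rfloor$. The arcs $y_j+I_R$, for $0\le j\le N$, lie in $\Gamma_{8k}$, and their total length exceeds $256\pi k^2u\ge|\Gamma_{8k}|$. Two of them meet, so some $1\le q\le N$ satisfies
$$\|q\omega\|\le2R+2NR/k=O(k^2u/q+ku).$$
Finally, $N=O(u/s)$ because $R\ge k^2s$. ∎

## 5 Representations and Approximations for One-Letter Languages

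For a block with $T\ge100\ell$, put $s=2\pi/\lfloor T/\ell\rfloor$ and let $\mathbb G=s\mathbb Z/2\pi\mathbb Z$. Then $s\le1/10$ and $\ell\le sT\le7\ell$. For $S\subseteq\mathbb G$, let $V(S)\subseteq\mathbb R^{X_T}$ be the span of
$$t^{j-1}\cos\omega t,\quad t^{j-1}\sin\omega t\qquad(\omega\in S,\ 0\le j\le C_1\ell),$$
where $C_1$ is a large constant. Thus $\dim V(S)\lesssim\#S$.

### 5.1 Only Resonant Frequencies Matter

**Lemma 7.** Let $P\in\mathcal U_n$ and $T\ge100\ell$. There are a set $S\subseteq\mathbb G$ of size $O(n)$ and functions $\psi_x$ as in Definition 4, one for each active state, such that:

- (i) $P|_{X_T}$ is within $\ell_1$ distance $O(ne^{-\ell})$ of $V(S)$;
- (ii) $\sum_{x\text{ active}}1/|\psi_x(\omega)|\ge1/(400s)$ for every $\omega\in S$.

*Proof.* Discard all paths that visit a state with $g_x>e^\ell T$. By (1), the resulting subprobability $P'$ is within $2ne^{-\ell}$ of $P$ on $X_T$. Let $A$ be the transition matrix on the remaining states, and let $\lambda$ range over its eigenvalues, with multiplicity. They lie in the open unit disc. Define $\psi_x$ from the first returns to $x$ under $A$. With $z_0=e^{-s+i\omega}$, the renewal equation gives
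$$\operatorname{tr}(I-z_0A)^{-1}=\sum_x\frac1{\psi_x(\omega)}=\sum_\lambda\frac1{1-\lambda z_0}.$$
Let $S$ consist of the $\omega\in\mathbb G$ for which the real part exceeds $1/(200s)$.

Since $1/|\psi_x|\le g_x$, the remaining inactive states contribute at most $ne^{-\ell}T\le1/(400s)$. This proves (ii). Each term $1/(1-\lambda z_0)$ has positive real part. Its sum over the $N=2\pi/s$ grid points is $N/(1-(\lambda e^{-s})^N)=O(1/s)$. Hence $\#S=O(n)$.

*Continuation outside the disc.* The function $F(z)=\sum_tP'(t)z^t$ equals $p(z)/\prod_\lambda(1-\lambda z)$, where $\deg p$ is at most the order of $A$. Also $|F|\le1$ on the closed unit disc. Apply the maximum principle to $p(z)/\prod_\lambda(z-\bar\lambda)$ outside the disc. For $|z|\ge1$, it gives
$$|F(z)|^2\le\prod_\lambda\left(1+\frac{(|z|^2-1)(1-|\lambda|^2)}{|1-\lambda z|^2}\right).\tag{4}$$
Let $\omega\in\mathbb G\setminus S$. From $\Re\frac1{1-w}\ge\frac{1-|w|^2}{2|1-w|^2}$, we obtain
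$$\sum_\lambda\frac{1-|\lambda z_0|^2}{|1-\lambda z_0|^2}\le\frac1{100s}.$$
Each numerator is at least $s$, so $|1-\lambda z_0|\ge10s$. If $z=e^\zeta$ and $|\zeta-i\omega|\le3s$, then $|z-z_0|\le5s$, and hence $|1-\lambda z|\ge|1-\lambda z_0|/2$. Also $|z|^2-1\le9s$. By (4), the function $\Phi(\zeta)=F(e^\zeta)$ is analytic and bounded by $2$ on this disc.

*Moving the contour.* We have
$$tP'(t)=\frac1{2\pi i}\int\Phi'(\zeta)e^{-t\zeta}\,d\zeta,$$
with the integral over one period of the imaginary axis. Cut the period into segments $i[\omega-s/2,\omega+s/2]$, for $\omega\in\mathbb G$. Move each segment with $\omega\notin S$ to the line $\Re\zeta=s$. The horizontal connecting pieces cancel, except next to segments with $\omega\in S$.

On the new contour, $\int|\Phi'|\,|d\zeta|=O(n)$. Indeed, each of the $O(n)$ horizontal pieces contributes $O(1)$ by Cauchy's estimate. On a period of a vertical line, $\Re\Phi$ is constant or takes each value at most $2n$ times, since its level sets are zeros of trigonometric polynomials of degree at most $n$. The same holds for $\Im\Phi$. As $|\Phi|\le2$ on the contour, their total variations on the vertical pieces are $O(n)$.

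For $t\in X_T$, the moved segments therefore contribute $O(ne^{-sT})=O(ne^{-\ell})$. Every other piece lies within $2s$ of $i\omega$ for some $\omega\in S$. There $|t(\zeta-i\omega)|\le28\ell$, so $e^{-t(\zeta-i\omega)}$ is within $e^{-\ell}$ of its Taylor polynomial of degree $C_1\ell$. Thus $tP'(t)$ is within $O(ne^{-\ell})$ of $\sum_{\omega\in S}e^{-i\omega t}p_\omega(t)$, for polynomials $p_\omega$ of that degree. Take real parts, divide by $t$, and sum over $X_T$ to get (i). ∎

### 5.2 Few Subspaces Approximate All Languages

**Theorem 8.** Fix a block $X_T$, a power of two $b\le e^\ell$, and $y>0$. Write $r_j=2^{j-1}$. There are a subspace $V_0$ and finite non-empty families $\mathcal F_1,\dots,\mathcal F_J$ of subspaces of $\mathbb R^{X_T}$, with $0\le J=O(\ell)$, such that:

- (i) $\dim V_0\lesssim1+\min\{b^3/y^2,\ b^4/y^4\}$;
- (ii) for $1\le j\le J$, we have $r_j\le y$ and $\log\#\mathcal F_j\lesssim r_j$, and the members of $\mathcal F_j$ have dimension $\lesssim y^2/r_j$;
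- (iii) if $P\in\mathcal U_n$ has $n_T\le b$, then $P|_{X_T}$ is within $\ell_1$ distance $O(ne^{-\ell})$ of $V_0+V_1+\dots+V_J$ for some $V_j\in\mathcal F_j$.

*Proof.* If $T<100\ell$, take $V_0=\mathbb R^{X_T}$ and $J=0$. Otherwise, for each power of two $r\le b$, put $d=b/r$ and $u=1200\,\ell sd$.

*Packets.* Take any $f$ as in Section 4 for which $\Gamma(u)\neq\emptyset$. Let $\Lambda$ be a maximal subset of $\Gamma(u)\cap\mathbb G$ whose subset sums are distinct. Call the set of $\{0,\pm1\}$-combinations of $\Lambda$ an *$r$-packet*. By maximality, it contains $\Gamma(u)\cap\mathbb G$.

By Lemma 5(a) and (c), the arcs of length $s$ centred at points of $\Gamma(v)\cap\mathbb G$ lie in $\Gamma(9v)$. So for every $v>0$,
$$s\cdot\#(\Gamma(v)\cap\mathbb G)\le|\Gamma(9v)|\le36\pi v.\tag{5}$$
If $p=\#\Lambda\ge1$, the packet lies in $\Gamma(p^2u)$. Then (5) gives $2^p\le36\pi p^2u/s$, whence $p=O(\ell)$. Thus the packet lies in $\Gamma(u'/9)$, where $u'=O(\ell^2u)$ does not depend on $f$. If it has at least $h$ points, (5) gives
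$$hs\le|\Gamma(u')|\le4\pi u'.$$
In particular, $h\lesssim d$.

*Counting.* Theorem 6 applies to $\Gamma(u')$ with $\rho=4\pi u'/(hs)$. For $h\geq1$, we have $1\le\rho\lesssim d/h$. For each $q\lesssim d$, its conclusion describes $q$ arcs, which together contain $\lesssim q+\rho d(1+\rho/q)$ grid points. These arcs do not depend on $f$. Summing over $q$ gives
$$\#\bigcup\{\text{$r$-packets with at least $h$ points}\}\lesssim d^3/h.\tag{6}$$
Taking $h=1$ shows that every $\Lambda$ lies in one fixed set of size $\lesssim d^3$. So there are only $e^{O(\ell^2)}$ different $r$-packets.

*The subspaces.* Call an $r$-packet *large* if it has more than $y^2/r^2$ points, and *small* otherwise. By (6), the large $r$-packets cover $\lesssim b^3/(ry^2)$ points. If there are any, then $y^2/r^2\lesssim b/r$, so $1/r\lesssim b/y^2$. Let $S_0$ be the union of all large packets, over all $r$. Then $V_0=V(S_0)$ satisfies (i).

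Small $r$-packets exist only if $r\le y$. For each $r_j\le\min(b,y)$, let $\mathcal F_j$ consist of the spaces $V(S')$, where $S'$ is a union of at most $C\ell r_j$ small $r_j$-packets and $C$ is a large constant. This gives (ii).

For (iii), take $S$ from Lemma 7. By dyadic pigeonholing, each $\omega\in S$ has an $r$ such that $|\psi_x(\omega)|\le u$ for at least $b/r$ of the at most $b$ active states. Among any set of frequencies with the same $r$, some state therefore covers a $1/r$ fraction. Choosing states greedily covers all of them with $O(\ell r)$ packets. The large ones lie in $S_0$, and the small ones define $V_j$ for $r_j=r$. ∎

## 6 Identity Testing for One-Letter Languages

**Definition 9.** Given $Q\in\mathcal U_n$, an *identity tester* receives independent samples from an unknown $P\in\mathcal U_n$. With probability at least $0.8$, it must satisfy:

- **(Completeness)** If $P=Q$, it accepts.
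- **(Soundness)** If $\|P-Q\|_1\ge\varepsilon$, it rejects.

Let $m^*(n,\theta,\varepsilon)$ be the least number of samples that suffices for every $Q\in\mathcal U_n$ with $\sum_{t>\theta}Q(t)\le\varepsilon/3$.

**Theorem 10 (Sample Complexity).** For $n\ge3$, $\theta\ge2$ and $0<\varepsilon\le1/200$,
$$m^*(n,\theta,\varepsilon)=\widetilde\Theta\left(\frac{\min\{\sqrt\theta,\ n^{2/3}(\log\theta)^{1/6},\ n^{3/4}\}}{\varepsilon^2}\right).$$
The hidden factors are polynomial in $\log(n/\varepsilon)$ and do not depend on $\theta$.

If $\|P-Q\|_1\ge\varepsilon$, then $\sum_t(Q(t)-P(t))_+\ge\varepsilon/2$. Any set of $Q$-mass at least $1-\varepsilon/3$ therefore carries $\ell_1$ distance at least $\varepsilon/6$. Merging all lengths above $\theta$ into one symbol and applying the finite-domain tester [18] gives the bound $O(\sqrt\theta/\varepsilon^2)$. Sections 6.1 and 6.2 prove the other two upper bounds.

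### 6.1 Reducing Stochastic Languages to Subspaces

The idea is that testing within a space of dimension $D$, with error probability $e^{-E}$, should cost about $\sqrt{DE}+E$ samples. In Theorem 8(ii), this is about $y$ for every $j$, so we can afford to try all the subspaces. The following lemmas, proved in the appendix, make this precise.

**Lemma 11 (Witness Test).** Given $g:\mathbb N\to[-\frac12,\frac12]$, $m$ and $E>0$, there is an $m$-sample test that rejects $Q$ with probability at most $e^{-E}$. It rejects $P$ with probability at least $1-e^{-E}$ whenever
$$\operatorname{adv}(g):=\mathbb E_Pg-\mathbb E_Qg-3\,\mathbb E_Qg^2\ge2E/m.$$

**Lemma 12 (Mean Test).** Let $D,\kappa,Y\ge1$, $E\ge5$ and $0<\eta\le1$. Let $\phi$ be a known map into a Euclidean space, with $\|\phi\|^2\le D$ everywhere and $\mathbb E_Q\phi\phi^\top\preceq I$. There is a test with
$$O\big(D/\kappa+(Y+\kappa E)\,\eta^{-2}\log(2D/\eta)\big)$$
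samples that rejects $Q$ with probability at most $e^{-E}$. It rejects $P$ with probability at least $0.9$ whenever
$$\mathbb E_P\phi\phi^\top\preceq\kappa I,\qquad\mathbb E_P\|\phi\|^2\le\kappa Y,\qquad\|\mathbb E_P\phi-\mathbb E_Q\phi\|\ge\eta.$$

**Lemma 13 (Flattening).** Let $\phi$ take values in dimension at most $e^\ell$, with $\|\phi\|^2\le D$. Draw $M$ samples from $P$, and let $\tilde\phi$ be the component of $\phi$ orthogonal to its values at these samples. With probability at least $1-e^{-\ell}$, we have $\mathbb E_P\tilde\phi\tilde\phi^\top\preceq(32\ell D/M)I$.

For a positive weight $\mu$ on a finite set $X$, write $\|v\|_\mu^2=\sum_tv(t)^2/\mu(t)$.

**Lemma 14 (Change of Density).** Given $\mu$, a subspace $W\subseteq\mathbb R^X$ and $k>0$, there is $\mu'\ge\mu$ with $\mu'(X)=\mu(X)+1/k$ such that the $\mu'$-orthogonal projection $\Pi$ onto $W$ satisfies $\|\Pi\mathbf 1_t\|_{\mu'}^2\le k\dim W$ for every $t\in X$.

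**Parameters.** By Lemma 3, there is a set $\mathcal B$ of $K\le\min\{1+\log_2\theta,\ O(n\ell)\}$ blocks with total $Q$-mass at least $1-\varepsilon/3$. Put
$$M=\big\lceil\min\{n^{3/4},\ n^{2/3}K^{1/6}\}\big\rceil.$$
The tester first draws $M$ *pilot* samples. It then tries each power of two $k\le K$ as a guess for the number of blocks on which $P$ and $Q$ differ. For this $k$, put
$$y=\frac{10M}{k},\qquad\delta=\frac{\varepsilon}{k\ell^2},\qquad\eta=\frac{\varepsilon}{\ell^4\sqrt k},$$
and let $b$ be the least power of two that is at least $\max(1,40n\ell/k)$. A block of $\mathcal B$ is *eligible* if its $Q$-mass is at most $10/k$.

Apply Theorem 8 to each eligible block, and adjoin $Q|_{X_T}$ to $V_0$. Let $D_j\ge1$ be the resulting dimension bound at level $j$, and put $\kappa_j=\max(1,32\ell kD_j/M)$. Since $k\lesssim n$ and $b\lesssim n/k$,
$$kD_0\lesssim n+\min\Big\{\frac{n^3}{M^2},\frac{Kn^4}{M^4}\Big\}\lesssim M^2,\qquad\kappa_0\lesssim M,\qquad\kappa_j\lesssim \frac{y}{r_j}\quad(j\ge1).\tag{7}$$
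The first inequality chain is the source of the exponents in Theorem 10.

**Projections.** Fix an eligible block and a sequence $V_j\in\mathcal F_j$. Let $\mu_{-1}$ be $Q|_{X_T}$ plus a uniform weight of total mass $1/k$. For $j=0,\dots,J$, put
$$W_j=(1-\Pi_{j-1})\cdots(1-\Pi_0)V_j,$$
and obtain $\mu_j$ and $\Pi_j$ by applying Lemma 14 to $\mu_{j-1}$ and $W_j$.

Define $\phi_j(t)=\Pi_j\mathbf 1_t$ on $X_T$, and $\phi_j=0$ elsewhere. This map takes values in the Euclidean space $(W_j,\|\cdot\|_{\mu_j})$ and depends only on $V_0,\dots,V_j$. Write $\Delta=(P-Q)|_{X_T}$. Since $\langle\phi_j(t),w\rangle=w(t)/\mu_j(t)$ and $\mu_j\ge Q$ on the block,
$$\|\phi_j\|^2\le kD_j,\qquad\mathbb E_Q\phi_j\phi_j^\top\preceq I,\qquad\mathbb E_P\phi_j-\mathbb E_Q\phi_j=\Pi_j\Delta.$$
Let $R_j$ be the span of the values of $\phi_j$ at the pilot samples, and let $\tilde\phi_j$ be the component of $\phi_j$ orthogonal to $R_j$. Finally, put
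$$B_j=(1-\Pi_J)\cdots(1-\Pi_{j+1}),\qquad R=\sum_{j=0}^JB_jR_j.$$

> **Algorithm 1: One-Letter Identity Tester**
>
> **Input:** $Q\in\mathcal U_n$, accuracy $\varepsilon$, and sample access to $P$.
>
> **Sampling:** Draw the $M$ pilot samples. Draw a second batch, shared by all the tests below, which are run for every $k$.
>
> **Global test:** Run Lemma 12 on the direct sum of the maps $\tilde\phi_0$ over all eligible blocks, with $(D,\kappa,Y)=(kD_0,\kappa_0,M)$ and threshold $\eta\sqrt{k/2}$.
>
> **Local tests:** For each eligible block, each $j\ge1$ and each choice of $V_1,\dots,V_j$, run Lemma 12 on $\tilde\phi_j$, with $(D,\kappa,Y)=(kD_j,\kappa_j,y)$ and threshold $\eta$.
>
> **Net tests:** For each eligible block containing between $1$ and $y$ pilot samples, and each choice of $V_1,\dots,V_J$, take a $0.1$-net of the $\ell_1$ unit sphere of $R$, of size at most $21^{\dim R}$. For each $w$ in the net, run Lemma 11 with $g=(k\delta/120)\operatorname{sgn}w$ (zero outside the block) and $m=\lceil960E/(k\delta^2)\rceil$.
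>
> **Confidence:** Group the tests by $k$, by kind and, for local tests, by $j$. Each test uses $E=\ell+\log(\text{size of its group})$.
>
> **Output:** Reject if any test rejects. Otherwise accept.

### 6.2 Correctness and Analysis

*Proof of the upper bound in Theorem 10.* We show that Algorithm 1 is an identity tester with $\lesssim M/\varepsilon^2$ samples.

**Sample size.** Global tests have $E\lesssim1$. Local tests at level $j$ have $E\lesssim r_1+\dots+r_j\lesssim r_j$. Net tests have $E\lesssim y$, since $\dim R\le(J+1)y$. Always $D/\kappa\le M$. By (7), the costs of the three kinds of test are, up to factors $\ell^{O(1)}$,
$$M+\frac{M}{k\eta^2},\qquad M+\frac{y}{\eta^2},\qquad\frac{y}{k\delta^2}.$$
Each is $\lesssim M/\varepsilon^2$.

**Completeness.** Condition on the pilot samples. If $P=Q$, each of the $O(\ell^2)$ groups rejects with probability at most $e^{-\ell}$.

**Soundness.** Suppose $\|P-Q\|_1\ge\varepsilon$. The blocks of $\mathcal B$ carry distance at least $\varepsilon/6$. By dyadic pigeonholing, for some $k$ there are $k$ blocks with $\|\Delta\|_1\ge\delta$. Call one of them *good* if:

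- its masses under $P$ and $Q$ are both at most $10/k$;
- it has $n_T\le b$;
- it contains at most $y$ pilot samples.

By counting and (2), each of these four inequalities fails for at most $k/10$ blocks. So at least $k/2$ blocks are good, whatever the pilot samples are.

For each eligible block with $n_T\le b$, fix before sampling a sequence $V_1,\dots,V_J$ given by Theorem 8(iii). By Lemma 13 and a union bound, with probability at least $0.99$ we have $\mathbb E_P\tilde\phi_j\tilde\phi_j^\top\preceq\kappa_jI$ along all these sequences, and at level $0$ in every eligible block. Condition on such pilot samples. Write $e_j=\mathbb E_P\tilde\phi_j-\mathbb E_Q\tilde\phi_j$, so that $\Pi_j\Delta\in R_j+e_j$. We find a test that rejects with probability at least $0.9$.

*Case 1: every good block has $\|e_0\|_{\mu_0}\ge\eta$.* The direct sum then has mean difference at least $\eta\sqrt{k/2}$. Its second moment matrix is block diagonal, so it is at most $\kappa_0I$. Its squared norm is at most $kD_0\le\kappa_0M$. Lemma 12 applies to the global test.

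*Case 2: some good block has $\|e_j\|_{\mu_j}\ge\eta$ with $j\ge1$.* Here $\mathbb E_P\|\tilde\phi_j\|^2\le kD_j\,P(X_T)\le10D_j\le\kappa_jy$. Lemma 12 applies to the corresponding local test.

*Case 3: some good block has $\|e_j\|_{\mu_j}<\eta$ for all $j\geq0$.* The operator $1-\Pi_i$ is a contraction for $\|\cdot\|_{\mu_i}$, and these norms decrease with $i$. Also $\mu_J(X_T)\le(J+12)/k$. By Cauchy–Schwarz,
$$\|B_jv\|_1\le\sqrt{(J+12)/k}\;\|v\|_{\mu_j}\qquad(0\le j\le J).\tag{8}$$
Since $B_j\Pi_j=B_j-B_{j-1}$, telescoping gives
$$1=B_{-1}+\sum_{j=0}^JB_j\Pi_j.\tag{9}$$
By the definition of $W_j$, the operator $B_{-1}$ annihilates every $V_j$. So $B_{-1}\Delta=B_{-1}e$ for some $e$ with $\|e\|_1=O(ne^{-\ell})$. We have $\|\Pi_je\|_{\mu_j}\le\sqrt{kD_j}\,\|e\|_1$. Thus (8) and (9) give $\|B_{-1}\Delta\|_1\lesssim Mne^{-\ell}$, and this bound is at most $\delta/20$ for large $C_0$. By (8) again,
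$$\sum_j\|B_je_j\|_1=O(\ell^{3/2}\eta/\sqrt k)\le\delta/20.$$

Applying (9) to $\Delta$, we find $v\in R$ with $\|\Delta-v\|_1\le\delta/10$. In particular $v\ne0$, so the block contains a pilot sample and its net tests are run. Choose $w$ in the net within $0.1$ of $v/\|v\|_1$. Then
$$\sum_t\Delta(t)\operatorname{sgn}w(t)\ge0.9\|v\|_1-\delta/10\ge\delta/2.$$
Hence
$$\operatorname{adv}(g)\ge\frac{k\delta}{120}\cdot\frac\delta2-3\Big(\frac{k\delta}{120}\Big)^2\frac{10}k=\frac{k\delta^2}{480},$$
and Lemma 11 applies to this net test.

The cases are exhaustive, so the algorithm rejects with probability at least $0.99\cdot0.9>0.8$. ∎

### 6.3 The Trade-off Is Optimal

The hard alternatives use $K$ length scales. On each scale they hide $r$ cycles whose lengths are random primes.

**Proposition 15.** Let $K,r\ge1$ be integers such that $d=Kr^2$ exceeds a large constant. Put $T_j=2^{j+2}d^2$, $G_j=P_a^{1/T_j}$ and $Q=\frac1K\sum_{j=1}^KG_j$. If $n\ge3K^2r^3$, then every identity tester for $Q$ needs
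$$\Omega\Big(\frac{K^{3/2}r^2}{\varepsilon^2\sqrt{\log d}}\Big)\ \text{samples.}$$

*Proof.* For $q\le4d^2$, the $G_j$-masses of the residue classes modulo $q$ are within a factor $2$ of one another. Each is therefore at most $2/q$. In particular, indicators of residue classes modulo two distinct primes in $(d,2d]$ have covariance $O(d^{-2})$ under $G_j$.

**The alternatives.** Split the primes in $(d,2d]$ into $r$ disjoint pools, each of size $\Omega(d/(r\log d))$. Independently for each $j\le K$ and $i\le r$, choose $p_{ji}$ uniformly from pool $i$. Then choose a $p_{ji}$-periodic function $\xi_{ji}:\mathbb N\to\{0,1\}$ whose values on one period are independent with mean $1/(2r)$. Put $\gamma=100\varepsilon\le1/2$ and
$$\xi_j=\sum_i\xi_{ji},\qquad h_j=\xi_j-\mathbb E_{G_j}\xi_j,\qquad P=\frac1K\sum_jG_j\cdot(1+\gamma h_j).$$
Call the choice *typical* if:

- (a) each $\xi_{ji}$ has at most $p_{ji}/r$ ones per period;
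- (b) for every $j$, prime $p\in(d,2d]$ and residue $x$,
$$\Big|\operatorname{Cov}_{G_j}\Big(\mathbf 1[t\equiv x\bmod p],\sum_{i:\,p_{ji}\ne p}\xi_{ji}\Big)\Big|\le C d^{-3/2}\sqrt{\log d}.$$

By Chernoff's bound, (a) fails with probability at most $de^{-\sqrt d/6}$. Given the primes, the covariance in (b) has mean zero. It is a sum of independent terms of size $O(d^{-2})$, with total variance $O(d^{-3})$. By Bernstein's inequality and a union bound over at most $2d^3$ triples, the choice is typical with probability at least $1-d^{-2}$, for a suitable constant $C$.

For a typical choice, $\mathbb E_{G_j}\xi_{ji}\le2/r$, so $1-\gamma\,\mathbb E_{G_j}\xi_j\ge0$. Thus $P$ has total mass one and is a non-negative combination of the series $G_j$ and $G_j\xi_{ji}$. The former needs one state, and the latter a cycle of $p_{ji}$ states. The total is at most $K(1+2dr)\le3K^2r^3$, so $P\in\mathcal U_n$.

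**Distance.** Let $Z=\frac1K\sum_t|\sum_jG_j(t)h_j(t)|$, so that $\|P-Q\|_1=\gamma Z$. Given the primes,
$$h_j(t)=\sum_i\sum_{x\bmod p_{ji}}\Big(\xi_{ji}(x)-\frac1{2r}\Big)\big(\mathbf 1[t\equiv x]-G_j(x+p_{ji}\mathbb Z)\big).$$
Average out the bits with $x\not\equiv t$. With probability at least $1/2$, the other $r$ bits all vanish, and the remaining sum is at most $-1/4$. Jensen's inequality gives $\mathbb E|h_j(t)|\ge1/8$.

The $h_j(t)$ are independent and centred, so $\mathbb E|\sum_jG_j(t)h_j(t)|\ge\max_jG_j(t)/8$. The intervals $(T_j/2,T_j]$ are disjoint and have $G_j$-mass at least $1/6$. Hence $\mathbb EZ\ge1/48$. Also $Z\le2r$ always, and $Z\le4$ for typical choices. So with probability at least $1/400$, the choice is typical and $Z\ge1/100$. Condition the prior on this event. All its alternatives are then at distance at least $\varepsilon$ from $Q$.

**Second moment.** Reveal the component $j$ of each sample, which can only help the tester. Let $L$ be the likelihood ratio of $m$ such samples, averaged over the prior. Put $\lambda=m\gamma^2/K$. Expanding $L^2$ with two independent choices $\xi,\xi'$ gives
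$$\mathbb E_QL^2\le400^2\max_{\xi'\text{ typical}}\ \prod_{j,i}\mathbb E\exp\big(\lambda\operatorname{Cov}_{G_j}(\xi_{ji},\xi'_j)\big),\tag{10}$$
where the expectations on the right are unconditioned.

Suppose $\lambda\le c_0d/\sqrt{K\log d}$, for a small constant $c_0$. Then $\lambda^2\le c_0^2dr^2/\log d$. Fix $j,i$ and $p_{ji}=p$, and put $v_x=\operatorname{Cov}_{G_j}(\mathbf 1[t\equiv x\bmod p],\xi'_j)$. Then $\sum_xv_x=0$.

The primes other than $p$ contribute to $v_x$ as in (b). If $p=p'_{ji}$, there is also the term $G_j(x+p\mathbb Z)(\xi'_{ji}(x)-\mathbb E_{G_j}\xi'_{ji})$. It has absolute value at most $2/d$, and by (a) its squares sum to at most $4/(dr)$. Thus $|\lambda v_x|\le1$. Given $p$, the corresponding factor in (10) is at most
$$\exp\Big(\frac1{2r}\sum_x(e^{\lambda v_x}-1)\Big)\le\exp\Big(\frac{\lambda^2}{2r}\sum_xv_x^2\Big)\le\exp\Big(O(c_0^2)\Big(\frac rd+\frac{\mathbf 1[p=p'_{ji}]}{\log d}\Big)\Big).$$
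Since $\Pr[p=p'_{ji}]=O(r\log d/d)$, each factor is at most $\exp(O(c_0^2)\,r/d)$. There are $Kr=d/r$ factors, so $\mathbb E_QL^2=O(1)$.

By Cauchy–Schwarz, a test that rejects $Q$ with probability $\beta$ has average power $O(\sqrt\beta)$ under the prior. A majority vote over a constant number of runs of an identity tester makes $\beta$ as small a constant as we wish, while keeping power at least $0.8$. The tester therefore needs $\Omega(d\sqrt K/(\gamma^2\sqrt{\log d}))$ samples. ∎

*Proof of the lower bound in Theorem 10.* Put $\theta'=\theta/(8\log(3/\varepsilon))$. The reference in Proposition 15 has mass at most $e^{-\theta/T_K}$ beyond $\theta$. It is therefore admissible whenever
$$3K^2r^3\le n\quad\text{and}\quad2^{K-1}(Kr^2)^2\le\theta'.$$

If $\theta'\le n^4$, take $K=1$ and $r=\lfloor\min\{(n/3)^{1/3},\theta'^{1/4}\}\rfloor$. Here $\log\theta=O(\ell)$, so the minimum in Theorem 10 is $\lesssim(r+1)^2$.

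If $\theta'>n^4$, take
$$K=\Big\lfloor\min\big\{\tfrac12\log_2\theta',\ \sqrt{n/3}\big\}\Big\rfloor,\qquad r=\big\lfloor(n/(3K^2))^{1/3}\big\rfloor.$$
Both constraints hold, since $Kr^2\le n$ and $2^K\le\sqrt{\theta'}$. Moreover, $K^{3/2}r^2=\Omega(n^{2/3}K^{1/6})$, which is the required order.

Proposition 15 finishes the proof unless $Kr^2$ is bounded by a constant. In that case the claimed bound is $\lesssim1/\varepsilon^2$. It then follows from the $\Omega(1/\varepsilon^2)$ bound for testing a fair coin, because $\mathcal U_3$ contains every distribution on $\{a,aa\}$. ∎

## 7 Conclusion and Future Work

Identity testing for $n$-state languages over one letter has three regimes. Up to $\theta\approx n^{4/3}$, the promise of a small automaton is worth at most logarithmic factors. From there to $\log\theta\approx\sqrt n$, the cost grows as the sixth root of $\log\theta$. Beyond that, it stays at $n^{3/4}/\varepsilon^2$.

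### Future Work

1. Algorithm 1 enumerates exponentially many subspaces. Can a polynomial-time tester reach the same sample complexity?
2. We have not treated tolerant testing, or the case in which both languages are unknown.
3. Section 4 uses non-negativity of the weights throughout. What is the sample complexity for the larger class of stochastic languages with real weights?

## References

[1] S. Agarwal, S. Singh, A. Thakkar. Identity testing for stochastic languages. arXiv:2508.03826, 2025.

[2] S. Agarwal, A. Thakkar. Stochastic languages at sub-stochastic cost. arXiv:2510.19276, 2025.

[3] S. Agarwal, A. A. Faizi, S. Singh, A. Thakkar. From transformers to weighted automata: towards the verification of large language models. arXiv:2610.04569, 2026.

[4] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113, 2002.

[5] C. Daskalakis, N. Dikkala, N. Gravin. Testing symmetric Markov chains from a single trajectory. *COLT*, 2018.

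[6] I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.

[7] I. Diakonikolas, D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[8] I. Diakonikolas, D. M. Kane, V. Nikishkin. Testing identity of structured distributions. *SODA*, 2015.

[9] Yu. I. Ingster, I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[10] F. I. Karpelevich. On the characteristic roots of matrices with nonnegative elements. *Izv. Akad. Nauk SSSR Ser. Mat.* 15, 1951.

[11] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.

[12] M. F. Neuts. *Matrix-Geometric Solutions in Stochastic Models*. Johns Hopkins University Press, 1981.

[13] J. Norris, Y. Peres, A. Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822, 2014.

[14] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54, 2008.

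[15] M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT* 31, 1991.

[16] T. Tao, V. Vu. John-type theorems for generalized arithmetic progressions and iterated sumsets. *Adv. Math.* 219, 2008.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[18] G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* 46, 2017.

## A Supplementary Proofs

*Proof of Lemma 11.* Reject when
$$\sum_{i=1}^m(g+g^2)(t_i)\ge m(\mathbb E_Qg+3\,\mathbb E_Qg^2)+E.$$
For $|x|\le1/2$, we have $e^{x+x^2}\le1+x+3x^2$ and $e^{-x-x^2}\le1-x$. By the first inequality and Markov's inequality, $Q$ is rejected with probability at most $e^{-E}$. By the second, under $P$ the sum is at least $m\,\mathbb E_Pg-E$ with probability at least $1-e^{-E}$. ∎

*Proof of Lemma 12.* Put $\tau=C\kappa\log(2D/\eta)$ and $m=\lceil D/\kappa+C(Y+\tau E)/\eta^2\rceil$, for a large constant $C$. Let $v=\mathbb E_P\phi-\mathbb E_Q\phi$. Estimate it by $\hat v$, the empirical mean of $\phi$ on $m$ samples minus $\mathbb E_Q\phi$, and write $e=\hat v-v$. Let $g$ be $\langle\hat v,\phi\rangle/\tau$, clipped to $[-\frac12,\frac12]$. Run Lemma 11 on $m$ fresh samples. This gives the guarantee under $Q$.

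Now let $P$ satisfy the hypotheses. Since $(|x|-\tau/4)_+\le x^2/\tau$, we have pointwise
$$|\langle\hat v,\phi\rangle-\tau g|\le\frac{\langle v,\phi\rangle^2}{\tau}+2D\cdot\mathbf 1\big[|\langle e,\phi\rangle|>\tau/4\big].$$
For fixed $t$, the variable $\langle e,\phi(t)\rangle$ is an average of $m\ge D/\kappa$ independent centred terms. Each is bounded by $2D$ and has variance at most $\kappa D$. By Bernstein's inequality, the indicator has mean at most $2e^{-\Omega(\tau/\kappa)}$. So the integral $U$ of the last term against $P+Q$ satisfies $\mathbb EU\le\eta^2/1000$.

Also $\mathbb E\langle e,v\rangle^2\le\kappa\|v\|^2/m$ and $\mathbb E\|e\|^2\le\kappa Y/m$. By Markov's inequality, with probability at least $0.97$,
$$U\le\|v\|^2/10,\qquad|\langle e,v\rangle|\le\|v\|^2/10,\qquad\|e\|^2\le\kappa\|v\|^2.$$
On this event,
$$\tau\operatorname{adv}(g)\ge\langle\hat v,v\rangle-\frac{2\kappa\|v\|^2}\tau-U-\frac{3\|\hat v\|^2}\tau\ge\Big(0.8-\frac{14\kappa}\tau\Big)\|v\|^2\ge\frac{\eta^2}2.$$
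Thus $\operatorname{adv}(g)\ge2E/m$, and the test rejects with probability at least $0.97-e^{-5}>0.9$. ∎

*Proof of Lemma 13.* We use the matrix Chernoff bound [17, Theorem 1.1]. If independent $N\times N$ matrices satisfy $0\preceq Z_i\preceq\beta I$ and $\sum_i\mathbb EZ_i=I$, then $\sum_iZ_i\succeq I/2$ except with probability $Ne^{-1/(8\beta)}$.

Let $A=\mathbb E_P\phi\phi^\top$ and $\lambda=32\ell D/M$. If $M\le32\ell$, then $A\preceq\lambda I$ and there is nothing to prove. Otherwise apply the bound, with $\beta=1/(16\ell)$, to
$$Z_i=\frac1M(A+\lambda I)^{-1/2}\big(\phi(t_i)\phi(t_i)^\top+\lambda I\big)(A+\lambda I)^{-1/2}.$$
Except with probability $e^{-\ell}$,
$$\frac1M\sum_i\phi(t_i)\phi(t_i)^\top+\lambda I\succeq\tfrac12(A+\lambda I).$$
Every unit vector $v$ orthogonal to all the $\phi(t_i)$ then satisfies $v^\top Av\le\lambda$. ∎

*Proof of Lemma 14.* Assume $W\ne0$, since otherwise the claim is trivial, and fix a basis of $W$. Among the weights $\mu'=\mu+\nu$ with $\nu\ge0$ and $\nu(X)=1/k$, choose one that minimises the log-determinant of the Gram matrix of this basis. A minimiser exists by compactness.

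Let $(w_i)$ be a $\mu'$-orthonormal basis of $W$. The partial derivative of the objective in $\nu(t)$ is $-H(t)$, where
$$H(t)=\sum_i\frac{w_i(t)^2}{\mu'(t)^2}=\|\Pi\mathbf 1_t\|_{\mu'}^2.$$
By optimality, $\nu$ is supported on the points where $H$ is largest. Therefore
$$\frac1k\max_tH(t)=\sum_t\nu(t)H(t)\le\sum_t\mu'(t)H(t)=\dim W.\qquad∎$$
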